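# Equilibrium Utilities of Multi-product Sellers in the Assignment Game: Which Sets Can Occur?

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the assignment game of Jaume, Massó and Neme a seller may own several different goods, and the sellers' utilities do not inherit the lattice structure of equilibrium prices. We ask which sets can be the set of equilibrium utility vectors of $t$ sellers. We show (i) that a rational polytope in $\mathbb R^t_+$ occurs if and only if it is the convex hull of a monotone modular image of a finite distributive lattice; (ii) that for $t\le2$ this just means that the endpoints of each edge are Pareto ranked; (iii) that for $t=3$ and every $N$ there is a polytope that does not occur, although any $N$ of its points lie in a subset that does; and (iv) that for each fixed $t\ge4$ it is NP-hard, under Turing reductions, to decide whether a polytope given by its vertices occurs.

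*Journal of Economic Literature* Classification Numbers: C78; C62; C63.

*Keywords:* Assignment Game; Competitive Equilibrium; Multi-product Sellers; Lattice; Computational Complexity.

## 1 Introduction

We study the restrictions that competitive equilibrium places on the utilities of sellers who own several goods. In the one-to-one assignment game of Shapley and Shubik (1972) these restrictions are completely understood. Quint (1991) showed that the possible sets of equilibrium utilities of one side of the market are the "45-degree lattices", the polytopes defined by bounds on individual utilities and on differences of two utilities. Such a set can be recognized by inspection.

Jaume, Massó and Neme (2009) let each seller own units of many goods and each buyer demand many units. Equilibrium prices still form a lattice, and this structure passes to the buyers' utilities. They observe that it does not pass to the sellers, who can offset a lower price of one good by a higher price of another. Their example has a single seller, whose equilibrium utilities form an interval, so it gives no information about what takes the place of the lattice. Our question is therefore the following. Given a set $W\subseteq\mathbb R^t_+$, is there a market with $t$ sellers whose equilibrium utility vectors are exactly the points of $W$? If so, we call $W$ *realizable*.

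We first represent realizable sets by rings of sets with non-negative vector weights. The representation shows that every rational polytope is affinely equivalent to a realizable one. Hence all restrictions concern the position of the set relative to the Pareto order.

One restriction is a natural substitute for the lattice property. Given two equilibria, there are two others, one weakly worse and one weakly better than both for every seller, that give each seller the same average utility as the original pair. We show that a polytope has this property if and only if the endpoints of each of its edges are Pareto ranked. With two sellers, every rational polytope with this property is realizable.

With more sellers the answer changes. With three, the property is insufficient, and it cannot be repaired by adding conditions of the same kind on any bounded number of equilibria. With four, deciding realizability is NP-hard under Turing reductions. Thus, unless P = NP, Quint's theorem has no efficiently checkable counterpart for four multi-product sellers, although the equilibria of any given market are found by linear programming. We do not determine the computational complexity of the case of three sellers.

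The paper is organized as follows. Section 2 presents the model and related work. Section 3 gives the representation. Section 4 deals with two and three sellers, and Section 5 with four or more. Section 6 contains final remarks. Appendix 1 collects the longer proofs, and Appendix 2 the facts from computational complexity that we use.

## 2 Preliminaries and Related Work

A *market* $M$ has finite sets of buyers $B$, goods $G$ and sellers $S=\{1,\dots,t\}$. Buyer $i$ can acquire up to $d_i$ units in total, where $d_i$ is a positive integer, and values each unit of good $j$ at $v_{ij}\ge0$. Seller $k$ owns $q_{jk}\in\mathbb Z_+$ units of good $j$ and has reservation price $r_{jk}\ge0$ for each, with $r_{jk}=0$ if $q_{jk}=0$. Every good is in positive supply.

A feasible assignment $A$ specifies the number $A_{ijk}\in\mathbb Z_+$ of units of $j$ that $i$ buys from $k$, within these capacities. Write $y_{jk}=\sum_iA_{ijk}$. A price vector $p\in\mathbb R^G_+$ and a feasible assignment $A$ form a *competitive equilibrium* if the following conditions hold.

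(E.1) If buyer $i$ receives good $j$, then $v_{ij}-p_j\ge0$ and $v_{ij}-p_j\ge v_{ij'}-p_{j'}$ for all $j'$.

(E.2) If buyer $i$ receives fewer than $d_i$ units, then $v_{ij}\le p_j$ for all $j$.

(E.3) If $y_{jk}>0$ then $p_j\ge r_{jk}$, and if $y_{jk}<q_{jk}$ then $p_j\le r_{jk}$.

Jaume, Massó and Neme (2009, Theorem 1 and Proposition 4) prove that equilibria exist, and that if $(p,A)$ and $(p',A')$ are equilibria then so is $(p',A)$. We may therefore fix one equilibrium assignment $A$. The set $P^*$ of equilibrium price vectors is then the set of non-negative solutions of (E.1)–(E.3).

These conditions are bounds on prices and on differences of two prices. Hence $P^*$ is closed under the coordinatewise maximum $\vee$ and minimum $\wedge$. It is bounded, because each good has a unit that is either bought or kept. The utility of seller $k$ at $p\in P^*$ is
$$w_k(p)=\sum_j(p_j-r_{jk})\,y_{jk}.$$
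The map $w=(w_1,\dots,w_t)$ is affine and non-decreasing, so
$$w(p\wedge p')+w(p\vee p')=w(p)+w(p').\tag{1}$$

**Definition 1** Let $W(M)=\{w(p)\mid p\in P^*\}$. A set $W\subseteq\mathbb R^t_+$ is *realizable* if $W=W(M)$ for some market $M$ with $t$ sellers.

The numbers of buyers and goods are unrestricted. Polytopes are non-empty, and a polytope is *rational* if its vertices are. We write $\mathbf 1$ for a vector of ones.

Sotomayor (2007) obtains a lattice of sellers' utilities in a model where each seller owns units of a single good. For the present model, Massó and Neme (2014) and Arribillaga, Massó and Neme (2014) compare competitive utilities with cooperative solutions. Those papers start from a given market. Inverse questions like ours were answered for the one-to-one game by Quint (1991) for utilities and by Chambers and Echenique (2015) for matchings. Felsner and Knauer (2011) characterize the polyhedra closed under $\vee$ and $\wedge$. We know of no earlier study of the inverse question for multi-product sellers.

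## 3 A Representation of Realizable Sets

A *ring* on a finite set $\Omega$ is a family $\mathcal L$ of subsets that contains $\emptyset$ and $\Omega$ and is closed under union and intersection. Given weights $a_\omega\in\mathbb R^t_+$ for $\omega\in\Omega$, write $a(I)=\sum_{\omega\in I}a_\omega$.

**Definition 2** A *lattice image* is a set $X=\{x^0+a(I)\mid I\in\mathcal L\}$, where $x^0\in\mathbb R^t$, $\mathcal L$ is a ring, and the weights are non-negative.

By Birkhoff (1937), these are the images of finite distributive lattices under monotone modular maps. The least point of $X$ is $x^0$ and its greatest point is $x^0+a(\Omega)$.

**Lemma 1** *Every non-empty finite sublattice of $\mathbb R^t$, and in particular every non-empty finite chain, is a lattice image. Lattice images are preserved by affine maps with non-negative matrix, by Minkowski sums, and by adjoining a point that lies below all others or above all others.*

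**Proof** Let $c_{k0}<c_{k1}<\cdots$ be the values taken by coordinate $k$ on the sublattice, and put $x^0=(c_{k0})_k$. For $h\ge1$, give the element $(k,h)$ weight $c_{kh}-c_{k,h-1}$ in coordinate $k$ and zero elsewhere. Represent $x$ by the set of elements $(k,h)$ with $c_{kh}\le x_k$. These sets form a ring.

For an affine map, apply its matrix to the weights. For a sum, use the sets $I\cup I'$ on the disjoint union of the ground sets. To adjoin $b\le x^0$, add an element of weight $x^0-b$ to every member of the ring, adjoin $\emptyset$, and use $b$ as base point. To adjoin $b\ge x^0+a(\Omega)$, take a new element $\omega$ of weight $b-x^0-a(\Omega)$ and adjoin the set $\Omega\cup\{\omega\}$. ■

**Theorem 1** *The following two statements hold.*

(1.1) *Every realizable set is the convex hull of a lattice image.*

(1.2) *If a rational polytope $W\subseteq\mathbb R^t_+$ is the convex hull of a lattice image, then it is realizable. The market can be chosen with unit demands, one unit of each good, zero reservation prices, and all valuations in $\{0,\lambda\}$ for some $\lambda>0$.*

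**Proof** See Appendix 1. ■

The price set built for (1.2) is essentially an order polytope in the sense of Stanley (1986). The market is a Shapley–Shubik game whose objects are divided among $t$ owners. Hence our results apply equally to the total payoffs of $t$ groups of sellers in the core of the classical assignment game.

Theorem 1 gives a finite, though very large, linear test.

**Corollary 1** *A rational polytope $W\subseteq\mathbb R^t_+$ with vertices $x^1,\dots,x^N$ is realizable if and only if there are vectors $a_T\in\mathbb R^t_+$, indexed by the non-empty sets $T\subseteq\{1,\dots,N\}$, such that $\sum_{T\ni h}a_T=x^h$ for every $h$, and $\sum_{T\in\mathcal U}a_T\in W$ for every non-empty family $\mathcal U$ of such sets that is closed under supersets.*

**Proof** Given such vectors, the sums over the families $\mathcal U$ form a lattice image with base point $a_{\{1,\dots,N\}}$ and convex hull $W$. Conversely, let $W$ be the hull of a lattice image and write $x^h=x^0+a(I_h)$. Let $a_T$ be the total weight of the elements $\omega$ with $\{h\mid\omega\in I_h\}=T$, plus $x^0$ when $T=\{1,\dots,N\}$. The sum over $\mathcal U$ is $x^0+a\big(\bigcup_{T\in\mathcal U}\bigcap_{h\in T}I_h\big)\in W$. ■

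**Corollary 2** *Every rational polytope in $\mathbb R^t$ is mapped onto a realizable set by some invertible affine map.*

**Proof** Choose a rational linear function $\ell$ that takes distinct values at the vertices and satisfies $\ell(\mathbf 1)\ge0$. For a large integer $C$, the invertible map $x\mapsto x+C\ell(x)\mathbf 1$ sends the vertices to a chain. Translate it into $\mathbb R^t_+$ by a rational vector, and apply Lemma 1 and Theorem 1. ■

## 4 Two and Three Sellers

### 4.1 What Remains of the Lattice Property

Consider the following properties of a polytope $W\subseteq\mathbb R^t_+$.

(a) $W$ is realizable.

(b) For all $x,x'\in W$ there are $b,b'\in W$ with $b\le x\wedge x'$, $x\vee x'\le b'$ and $b+b'=x+x'$.

(c) The two endpoints of every edge of $W$ are comparable under $\le$.

**Theorem 2** *For every $t$, (a) implies (b), and (b) is equivalent to (c). If $t\le2$ and $W$ is rational, the three properties are equivalent.*

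**Proof** See Appendix 1. ■

The equivalence of (b) and (c) uses the link between edge directions and complementarity that underlies the demand types of Baldwin and Klemperer (2019). It goes through supermodularity of the support function. Galichon, Hsieh and Sylvestre (2023) give an exchange characterization for the opposite case of a submodular conjugate.

### 4.2 Three Sellers

A further restriction arises because a seller who is indifferent along an edge must face constant prices along it.

**Lemma 2** *Let $F$ be a face of $W(M)$ on which coordinate $k$ is constant. If $p,p'\in P^*$ and $w(p),w(p')\in F$, then $p_j=p'_j$ for every $j$ with $y_{jk}>0$.*

**Proof** By (1), the midpoint of $w(p\wedge p')$ and $w(p\vee p')$ lies in $F$. Hence both points do, and
$$0=w_k(p\vee p')-w_k(p\wedge p')=\sum_j|p_j-p'_j|\,y_{jk}.\qquad■$$

**Example 1** Let $W$ be the pyramid with apex $(0,0,1)$ over the parallelogram with vertices $(0,0,0)$, $(1,0,1)$, $(1,1,2)$ and $(0,1,1)$. The only incomparable vertices are $(1,0,1)$ and $(0,1,1)$, which span a diagonal of the base. So (c) holds.

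Suppose that $W=W(M)$, $w(p)=(1,0,1)$ and $w(p')=(0,1,1)$. Both vertices are joined to the apex by edges on which the third coordinate is constant. By Lemma 2, $p$ and $p'$ agree on the goods sold by seller 3. Hence $x=w(p\vee p')$ has $x_3=1$ and $x_1,x_2\ge1$. But $x_3\ge x_1+x_2$ throughout $W$. Thus $W$ is not realizable. ◊

The example involves three equilibria, so one may hope to complete (b) by conditions on triples, or on some larger fixed number of points. Theorem 3 rules this out.

**Theorem 3** *For every positive integer $N$ there is a rational polytope $W\subseteq\mathbb R^3_+$ that is not realizable, although any $N$ points of $W$ belong to a realizable subset of $W$.*

**Proof** See Appendix 1. ■

Consider any condition of the form "for any $N$ points of the set, there are points of the set that stand in a prescribed relation to them". If all realizable sets satisfy it, then so does the polytope of Theorem 3. Hence no collection of such conditions with bounded $N$ characterizes realizability.

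## 5 Four or More Sellers

**Theorem 4** *Fix $t\ge4$. Deciding whether a rational polytope in $\mathbb R^t_+$, given by its vertices, is realizable is NP-hard under polynomial-time Turing reductions.*

In fixed dimension, vertices and defining inequalities can be computed from each other in polynomial time. So the same holds for polytopes given by inequalities.

The proof encodes independent sets of a graph. Call a graph *admissible* if it has no isolated nodes and is obtained from a non-empty finite subgraph of the square grid on $(2\mathbb Z)^2$ by subdividing some edges at their midpoints. The coordinates of its nodes are written in unary. Such a graph $H$ has no triangles and has degrees at most four. Let $\mathrm{STAB}(H)$ be the convex hull of the indicator vectors of its independent sets.

**Proposition 1** *Let $H$ be an admissible graph with $n$ nodes. Let $\theta\in\mathbb Q^n$ and a rational $\delta\in(0,1)$ satisfy $\theta_u\ge\delta$ for every node $u$ and $\theta_u+\theta_v\le1-\delta$ for every edge $\{u,v\}$. One can compute in polynomial time the vertices of a rational polytope $W\subseteq\mathbb R^4_+$ with the following properties.*

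(i) *If $\mathrm{STAB}(H)$ contains the Euclidean ball of radius $\delta$ around $\theta$, then $W$ is realizable.*

(ii) *If $W$ is realizable, then $\theta$ is within distance $\delta$ of $\mathrm{STAB}(H)$.*

**Proof** See Appendix 1. ■

The idea is that the weights of seller 4 form a probability distribution, and each node $u$ determines an event of probability $\theta_u$. The other three sellers force the events of adjacent nodes to be almost disjoint.

Bhaskar and Kumar (2019) use disjoint events in this way to prove that extending a partial function to a coverage function is NP-hard. They also derive hardness from the equivalence of membership and optimization, as we do. Two further difficulties arise here. The graph has to fit in dimension four. Moreover, $W$ must be specified completely, without knowing how the events of non-adjacent nodes overlap. Our placement of the nodes borrows from the description of planar graphs by three linear orders (Schnyder, 1989) and from the use of exponentiated coordinates by Bárány, Howe and Scarf (1994).

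**Proof of Theorem 4** By Lemma 1 and Theorem 1, a rational polytope $W$ is realizable if and only if $W\times\{0\}$ is. So it suffices to take $t=4$.

By Appendix 2, the following *weak membership* problem is NP-hard under Turing reductions. Given an admissible $H$, a rational $\theta$ and a rational $\delta>0$, correctly assert either that $\theta$ is within $\delta$ of $\mathrm{STAB}(H)$, or that the ball of radius $\delta$ around $\theta$ is not contained in $\mathrm{STAB}(H)$.

We may assume $\delta<1$, since an answer for one value of $\delta$ is valid for larger values. If a hypothesis of Proposition 1 on $\theta$ fails, the second assertion is true. Otherwise construct $W$. If it is realizable, the first assertion is true by (ii). If it is not, the second is true by (i). ■

## 6 Concluding Remarks

First, the proof of (1.1) uses only that equilibrium prices form a polytope closed under $\vee$ and $\wedge$, on which the sellers' utilities are affine with non-negative coefficients. This remains true when buyers have arbitrary monotone gross substitutes valuations over distinct objects and reservation prices are zero (Gul and Stacchetti, 1999). The markets in (1.2) are of that kind. Hence that model realizes exactly the same rational polytopes, and Theorems 2, 3 and 4 hold for it as well.

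Second, two questions remain open. Realizability of rational polytopes is decidable by Corollary 1, in polynomial time for $t\le2$ by Theorem 2, and NP-hard for $t\ge4$. We do not know its complexity for $t=3$, since Theorem 3 does not exclude an efficient algorithm. Nor do we know whether the problem belongs to NP for fixed $t\ge3$.

## Appendix 1: Omitted Proofs

### Proof of Theorem 1

To prove (1.1), let $L$ be the sublattice generated by the vertices of $P^*$. It is finite, because $\vee$ and $\wedge$ create no new coordinate values, and its convex hull is $P^*$. By Lemma 1, $w(L)$ is a lattice image. Its convex hull is $W(M)$.

We now prove (1.2). If $W=\{0\}$, take one buyer and one good that he values at zero. Otherwise fix the ring $\mathcal L$ of a lattice image with hull $W$, and for each vertex $x$ of $W$ fix a set $I_x\in\mathcal L$ that represents it. The conditions
$$a_\omega\ge0,\qquad x^0+a(I_x)=x,\qquad x^0+a(I)\in W\ \text{ for all } I\in\mathcal L$$
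form a feasible rational linear system in $(x^0,a)$. Every solution gives a lattice image with hull $W$. So we may assume that all entries of $x^0$ and $a$ are integer multiples of some rational $\lambda>0$. Note that $x^0\in W$ is non-negative. Let $I_\omega$ be the smallest member of $\mathcal L$ that contains $\omega$.

Give seller $k$ exactly $a_{\omega k}/\lambda$ distinct goods with label $\omega$ for each $\omega\in\Omega$, and $x^0_k/\lambda$ goods with a new label $0$. There is one unit of each good, and reservation prices are zero. All buyers have unit demand.

- For each good with label $\omega$, create a buyer who values at $\lambda$ all goods with labels in $I_\omega$.
- For each good with label $0$, create two buyers who value that good at $\lambda$.

All other valuations are zero. Assign each good to a buyer created for it. This assignment and the price vector $\lambda\mathbf 1$ form an equilibrium. By (E.1)–(E.3), $P^*$ consists of the vectors $p\in[0,\lambda]^G$ such that $p_j=\lambda$ if $j$ has label $0$, and $p_j\le p_{j'}$ if $j$ has label $\omega$ and $j'$ has its label in $I_\omega$.

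For $I\in\mathcal L$, let $p^I$ equal $\lambda$ on the goods with labels in $I\cup\{0\}$ and zero on the others. Then $p^I\in P^*$ and $w(p^I)=x^0+a(I)$. Hence $W\subseteq W(M)$.

Conversely, take $p\in P^*$ and $c\in(0,\lambda]$. Let $I(c)\in\mathcal L$ be the union of the sets $I_\omega$ over the labels $\omega\in\Omega$ of goods with price at least $c$. A good has its label in $I(c)\cup\{0\}$ exactly when its price is at least $c$. Thus $p=\lambda^{-1}\int_0^\lambda p^{I(c)}\,dc$, and $w(p)\in W$. ■

### Proof of Theorem 2

That (a) implies (b) follows from (1) and the monotonicity of $w$.

Assume (b), and let $x,x'$ be the endpoints of an edge. The corresponding points $b,b'$ have their midpoint on the edge, so both lie on it. Hence the edge is parallel to $b'-b$, which is non-negative and non-zero. This gives (c).

Assume (c). Every non-empty face has a greatest point. Indeed, fix a vertex that maximizes the sum of the coordinates on the face. It can be reached from any other vertex by a path of edges along which this sum does not decrease, and by (c) no coordinate decreases along such a path.

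For $c\in\mathbb R^t$ let $h(c)=\max_{x\in W}c\cdot x$, let $F(c)$ be the face of maximizers, and let $g(c)$ be its greatest point.

CLAIM *The map $g$ is non-decreasing, and $h(c)+h(c')\le h(c\wedge c')+h(c\vee c')$ for all $c,c'$.*

PROOF OF CLAIM Let $\Delta\ge0$ and $c_s=c+s\Delta$. Fix $s$. For all small $\varepsilon>0$ we have $F(c_{s-\varepsilon})\subseteq F(c_s)$. Also, $F(c_{s+\varepsilon})$ is the set of maximizers of $\Delta\cdot x$ on $F(c_s)$, which contains $g(c_s)$. Hence $g(c_{s-\varepsilon})\le g(c_s)=g(c_{s+\varepsilon})$. As this holds at every $s$, the map $g$ is non-decreasing. Moreover, the right derivative of $s\mapsto h(c_s)$ is $\Delta\cdot g(c_s)$.

Now take $\Delta=c-(c\wedge c')=(c\vee c')-c'$. Then
$$h(c)-h(c\wedge c')=\int_0^1\Delta\cdot g\big((c\wedge c')+s\Delta\big)\,ds\le\int_0^1\Delta\cdot g(c'+s\Delta)\,ds=h(c\vee c')-h(c').\quad◊$$

Let $\Gamma$ be the set of pairs $(x,x')\in\mathbb R^t\times\mathbb R^t$ for which there are $b,b'\in W$ as in (b). It is compact and convex. Given $c,c'$, put $b=g(c\wedge c')$ and $b'=g(c\vee c')$, so that $b\le b'$. Define $(x_k,x'_k)=(b'_k,b_k)$ if $c_k\ge c'_k$, and $(x_k,x'_k)=(b_k,b'_k)$ otherwise. Then $(x,x')\in\Gamma$ and
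$$c\cdot x+c'\cdot x'=h(c\wedge c')+h(c\vee c')\ge h(c)+h(c').$$
So no linear function strictly separates a point of $W\times W$ from $\Gamma$. Hence $W\times W\subseteq\Gamma$, which is (b).

Finally, let $W$ be rational and satisfy (c). If $t=1$, its vertices form a chain. If $t=2$, then $W$ is an intersection of half-planes $c\cdot x\le\gamma$ with $c_1c_2\le0$: use the lines through its edges and its bounding box. Each such half-plane is closed under $\vee$ and $\wedge$. In both cases the finite sublattice generated by the vertices lies in $W$. Lemma 1 and Theorem 1 give (a). ■

### Proof of Theorem 3

Put $m=4N$ and $D=m^2+1$. Define
$$z^r=(r,r^2,0)\quad(0\le r\le m),\qquad z^{-1}=(m-1,\,m^2+1,\,0).$$
The only incomparable pair among these $m+2$ points is $\{z^{-1},z^m\}$. They are the vertices of a convex polygon $\Pi$, in the cyclic order $z^{-1},z^0,\dots,z^m$. To check this, observe that each of the functions
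$$(m^2+1)x_1-(m-1)x_2,\qquad x_2-(2r+1)x_1+r(r+1)\ \ (0\le r<m),\qquad m^2+m-x_1-x_2$$
vanishes at one cyclically consecutive pair and is positive at the other points.

Let $b$ be the midpoint of $z^{-1}$ and $z^m$. For an integer $C\ge D$, set
$$W_0=\operatorname{conv}\big(\Pi\cup\{b-C\mathbf 1,\ b+C\mathbf 1\}\big),\qquad W=W_0+C\mathbf 1\subseteq\mathbb R^3_+.$$
The points $b-C\mathbf 1$ and $b+C\mathbf 1$ are the least and greatest points of $W_0$.

If $|r-r'|\ge2$, the midpoint of $z^r$ and $z^{r'}$ is either $b$ or a point of the relative interior of $\Pi$. So it equals $(1-s)z+sb$ for some $z\in\Pi$ and $s\in(0,1]$, and it stays in $W_0$ when moved by $\pm sC\mathbf 1$. We can therefore fix $C$ so large that
$$\tfrac12(z^r+z^{r'})\pm\tfrac D2\mathbf 1\in W_0\quad\text{whenever }|r-r'|\ge2.\tag{2}$$

*Step 1: $W$ is not realizable.* The projection $x\mapsto x-x_3\mathbf 1$ fixes $\Pi$ and sends $b\pm C\mathbf 1$ to $b$, so it maps $W_0$ onto $\Pi$. It follows that the points of $W_0$ with $x_3=0$ are those of $\Pi$. It also follows that each side $[z^r,z^{r+1}]$ with $-1\le r<m$ is an edge of $W_0$, since it does not contain $b$.

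Suppose that $W=W(M)$, and choose $p^r\in P^*$ with $w(p^r)=z^r+C\mathbf 1$. Applying Lemma 2 to these edges in turn shows that $p^{-1}$ and $p^m$ agree on the goods sold by seller 3. Hence $x=w(p^{-1}\vee p^m)-C\mathbf 1$ has $x_3=0$, so $x\in\Pi$. But $x_1\ge m$ and $x_2\ge m^2+1$, whereas $x_1+x_2\le m^2+m$ on $\Pi$.

*Step 2: any $N$ points lie in a realizable subset.* By Carathéodory's theorem, any $N$ points of $W_0$ lie in the convex hull of at most $4N$ vertices. So some vertex $z^r$ is not used. Let $Y^-=\{z^h\mid h<r\}$ and $Y^+=\{z^h\mid h>r\}$. Neither set contains both $z^{-1}$ and $z^m$, so each is a chain, possibly empty. Since all coordinates of the points $z^h$ lie in $[0,D]$, the sets
$$X_1=Y^-\cup(Y^++D\mathbf 1)\qquad\text{and}\qquad X_2=(Y^+-D\mathbf 1)\cup Y^-$$
are chains as well.

By Lemma 1, $X=\frac12(X_1+X_2)$ is a lattice image. It contains $Y^-\cup Y^+$. Each of its points is either a midpoint of two points of $\Pi$ or one of the points in (2). Thus $X\subseteq W_0$.

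Adjoin $b-C\mathbf 1$ and $b+C\mathbf 1$ to $X$. The result is a rational lattice image inside $W_0$ that contains every vertex other than $z^r$. By Theorem 1, its convex hull translated by $C\mathbf 1$ is the required realizable subset of $W$. ■

### Proof of Proposition 1

Put $\eta=\delta/(2n^2)$ and $\rho=\lceil9n^4/\delta^2\rceil$. For a node $y$ with grid coordinates $(i,j)$, define
$$\tau_y=i+j,\qquad\alpha_y=i-3j,\qquad\beta_y=j-3i,\qquad x^y=\rho^{-\tau_y}\big(1,\ \rho^{2\alpha_y},\ \rho^{2\beta_y}\big).$$
For each pair $f=\{y,y'\}$ of distinct non-adjacent nodes, named so that $\tau_{y'}\le\tau_y$, define
$$z^f=\eta^{-1}\big(x^y+\rho^{-1}x^{y'}\big).$$
Let $Z\subseteq\mathbb R^3_+$ be the Minkowski sum of all segments $[0,x^y]$ and $[0,z^f]$. For a set $T$ of nodes write $x(T)=\sum_{y\in T}x^y$ and $\theta(T)=\sum_{y\in T}\theta_y$. The cliques of $H$ are the empty set, the single nodes and the edges. Define
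$$W=\operatorname{conv}\Big(\{(x(T),\theta(T))\mid T\text{ is a clique}\}\ \cup\ (Z\times\{1\})\Big).$$

A sum of $g$ segments in $\mathbb R^3$ has $O(g^2)$ vertices. They can be found by adding one segment at a time and discarding non-extreme points. All numbers above have polynomial length, so the vertices of $W$ can be computed in polynomial time.

We first show that each edge of $H$ gives a face of $W$. Let $e=\{u,v\}$ be an edge with $\tau_u<\tau_v$. We write the formulas for a horizontal edge. For a vertical edge, exchange $\alpha$ with $\beta$ and the second coordinate with the third. If $e$ has length $h\in\{1,2\}$, then $\tau_v-\tau_u=\alpha_v-\alpha_u=h$ and $\beta_u-\beta_v=3h$. In particular,
$$x^u_1\ge\rho\,x^v_1\qquad\text{and}\qquad x^v_2\ge\rho\,x^u_2.\tag{3}$$

LEMMA 3 *Every node $y\notin e$ satisfies $\tau_y>\tau_v$, or $\alpha_y>\alpha_v$, or $\beta_y>\beta_u$.*

PROOF OF LEMMA 3 After a translation by a vector of $(2\mathbb Z)^2$, the edge lies in the segment from $(0,0)$ to $(2,0)$. A node $y=(i,j)$ for which all three inequalities fail satisfies $i+j\le2$, $i-3j\le2$ and $j-3i\le0$. The integer solutions are $(0,0)$, $(1,0)$, $(2,0)$ and $(1,1)$. The last is not a node, because both its coordinates are odd. So $y$ lies on the segment. The inequalities $\tau_y\le\tau_v$ and $\beta_y\le\beta_u$ then place it between $u$ and $v$, so $y\in e$. □

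LEMMA 4 *There is a linear function $\varphi$ on $\mathbb R^3$ such that $\varphi(x^u)=\theta_u$, $\varphi(x^v)=\theta_v$, and $\varphi(x^y)\le2/\rho$ for all $y\notin e$. Moreover, $\varphi(x^y)\le-\rho$ if $y\notin e$ and $\tau_y\le\tau_v$.*

PROOF OF LEMMA 4 Let $\kappa,\kappa'$ solve
$$\kappa+\rho^{-6h}\kappa'=2-\theta_v,\qquad\rho^{-2h}\kappa+\kappa'=2-\rho^{-h}\theta_u.$$
Both right-hand sides lie in $[1,2]$, so $\kappa,\kappa'\ge1-2\rho^{-2}\ge\frac12$. Put
$$\varphi(x)=\rho^{\tau_v}\big(2x_1-\kappa\rho^{-2\alpha_v}x_2-\kappa'\rho^{-2\beta_u}x_3\big).$$
Then
$$\varphi(x^y)=\rho^{\tau_v-\tau_y}\big(2-\kappa\rho^{2(\alpha_y-\alpha_v)}-\kappa'\rho^{2(\beta_y-\beta_u)}\big).$$
This has the required values at $u$ and $v$, and it is at most $2/\rho$ if $\tau_y>\tau_v$. If $y\notin e$ and $\tau_y\le\tau_v$, the first factor is at least one, and by Lemma 3 the second is at most $2-\rho^2/2\le-\rho$. □

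Write $\xi^y=(x^y,\theta_y)$.

LEMMA 5 *The parallelogram with vertices $0$, $\xi^u$, $\xi^v$ and $\xi^u+\xi^v$ is a face of $W$.*

PROOF OF LEMMA 5 By (3), $\xi^u$ and $\xi^v$ are linearly independent. We show that $\varphi(x)\le s$ at all points $(x,s)$ that generate $W$, with equality only at these four. For a clique $T$, Lemma 4 and $2/\rho<\delta$ give $\varphi(x(T))\le\theta(T)$, with equality exactly when $T\subseteq e$.

Now let $f=\{y,y'\}$ be a non-adjacent pair, named as in the definition of $z^f$. If $y\in e$, then $y'\notin e$ and $\tau_{y'}\le\tau_v$. So $\varphi(x^{y'})\le-\rho$ and $\varphi(z^f)\le0$. If $y\notin e$, then $\varphi(x^y)\le2/\rho$ and $\varphi(x^{y'})\le1$, so $\varphi(z^f)\le3/(\eta\rho)$. Hence, for every $x\in Z$,
$$\varphi(x)\le\theta_u+\theta_v+\frac{2n}\rho+\frac{n^2}2\cdot\frac3{\eta\rho}\le1-\delta+\frac{5n^4}{\delta\rho}<1.\qquad□$$

*Proof of (ii).* Let $W$ be realizable. By Theorem 1 it is the hull of a lattice image, with ring $\mathcal L$ on $\Omega$ and weights $a$. The least point of $W$ is $0$, and the largest value of its fourth coordinate is $1$. So the base point is $0$, and the fourth coordinates of the weights define a probability measure $\mu$ on $\Omega$.

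Since $H$ has no isolated nodes, Lemma 5 shows that every $\xi^y$ is a vertex of $W$. Hence $\xi^y=a(I_y)$ for some $I_y\in\mathcal L$, and $\mu(I_y)=\theta_y$.

For an edge $\{u,v\}$ we have $a(I_u\cap I_v)+a(I_u\cup I_v)=\xi^u+\xi^v$. Both summands lie in $W$, and therefore in the face of Lemma 5. Thus
$$a(I_u\cap I_v)=\sigma\xi^u+\sigma'\xi^v\quad\text{with }\sigma,\sigma'\ge0.$$
This vector is at most $\xi^v$ and at most $\xi^u$. By (3), $\sigma\le1/\rho$ and $\sigma'\le1/\rho$. Hence $\mu(I_u\cap I_v)\le2/\rho$.

Let $I'_u$ be obtained from $I_u$ by removing $I_v$ for every neighbor $v$ of $u$. For each $\omega$, the set $\{u\mid\omega\in I'_u\}$ is independent. So the vector $(\mu(I'_u))_u$ belongs to $\mathrm{STAB}(H)$. As degrees are at most four, its distance from $\theta$ is at most $8\sqrt n/\rho\le\delta$.

*Proof of (i).* Each coordinate of $\theta'=(\theta-\eta\mathbf 1)/(1-n\eta)$ differs from that of $\theta$ by at most $2n\eta=\delta/n$. Hence $\theta'\in\mathrm{STAB}(H)$. Since $\theta=(1-n\eta)\theta'+\eta\mathbf 1$, there is a probability distribution $(\mu_J)$ on the independent sets $J$ such that
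$$\sum_{J\ni y}\mu_J=\theta_y\quad\text{and}\quad\mu_{\{y\}}\ge\eta\qquad\text{for every node }y.$$
Let $m(T)$ be the total probability of the sets $J$ that meet $T$. Then $m(T)=\theta(T)$ for every clique, and $m(T)-m(T\setminus\{y\})\ge\eta$ for $y\in T$.

Let $\Omega$ have three kinds of elements:

- one for each independent set $J$, with weight $(0,0,0,\mu_J)$;
- one for each node $y$, with weight $(x^y,0)$;
- one for each non-adjacent pair $f$, with weight $(z^f,0)$.

Let $\mathcal L$ consist of the sets $I\subseteq\Omega$ that obey two rules. If $I$ contains a node $y$, it contains every independent set $J\ni y$. If $I$ contains an element of the third kind, it contains all elements of the first kind. This family is a ring. We show that $X=\{a(I)\mid I\in\mathcal L\}$ has convex hull $W$.

The sets $I$ that contain all elements of the first kind give points whose hull is $Z\times\{1\}$. Also, $(x(T),m(T))\in X$ for every set $T$ of nodes. Hence $W\subseteq\operatorname{conv}X$. Every remaining point of $X$ has the form $(x(T),s)$ with $m(T)\le s\le1$. Since $(x(T),1)\in W$, it suffices to prove that $(x(T),m(T))\in W$ for all $T$.

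Suppose not. Then some linear function is larger at one of these points than anywhere on $W$. Its last coefficient is negative, because $(x(T),1)\in W$. So we may write it as $c\cdot x-s$. Choose $T$ to maximize $c\cdot x(T)-m(T)$. This maximum exceeds every value on $W$, so $T$ is not a clique and contains a non-adjacent pair $f$.

By maximality, $c\cdot x^y\ge m(T)-m(T\setminus\{y\})\ge\eta$ for every $y\in T$. Hence $c\cdot z^f\ge1$. But the point $(x(T)+z^f,1)$ belongs to $W$, and its value is
$$c\cdot x(T)+c\cdot z^f-1\ \ge\ c\cdot x(T)-m(T),$$
a contradiction. Thus $W=\operatorname{conv}X$, and $W$ is realizable by Theorem 1. ■

## Appendix 2: Independent Sets of Admissible Graphs

We use four published results.

1. Computing the independence number of a planar graph with degrees at most three is NP-hard (Garey and Johnson, 1977).

2. A planar graph with degrees at most four can be drawn in polynomial time in a square grid of polynomial size, with its edges as internally disjoint grid paths (Tamassia and Tollis, 1989).

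3. Subdividing an edge twice increases the independence number by exactly one (Poljak, 1974).

4. Let a convex body $K\subseteq\mathbb R^n$ be given by a weak membership oracle, together with a ball inside it and a ball around it. Given rational $c$, $\gamma$ and $\varepsilon>0$, one can in oracle-polynomial time either assert that $c\cdot x\le\gamma+\varepsilon$ for every $x$ whose $\varepsilon$-ball lies in $K$, or find a point $x$ within $\varepsilon$ of $K$ with $c\cdot x\ge\gamma-\varepsilon$. This is the Yudin–Nemirovskii theorem (Grötschel, Lovász and Schrijver, 1988, Theorem 4.3.2).

Take a graph as in the first result, discard its isolated nodes, and draw it in the grid on $(2\mathbb Z)^2$. In every path with an even number of grid edges, subdivide one edge at its midpoint. The result is an admissible graph in which each original edge has been subdivided an even number of times. By the third result, computing the independence number of an admissible graph is NP-hard.

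Let $H$ be admissible with $n$ nodes. The body $K=\mathrm{STAB}(H)$ lies in $[0,1]^n$. It contains the origin and the unit vectors, and hence the ball of radius $1/(2n)$ around $\mathbf 1/(2n)$. Given an integer $q$, apply the fourth result with $c=\mathbf 1$, $\gamma=q-\frac12$ and $\varepsilon=1/(16n^2)$.

If the independence number is less than $q$, the second outcome is impossible, since $q-1+\sqrt n\,\varepsilon<\gamma-\varepsilon$. Otherwise let $\chi$ be the indicator vector of a maximum independent set. The point $(1-2n\varepsilon)\chi+\varepsilon\mathbf 1$ has its $\varepsilon$-ball in $K$, and the sum of its coordinates is at least $q-\frac18>\gamma+\varepsilon$. So the first outcome is impossible.

Thus a weak membership oracle determines the independence number in polynomial time. Weak membership in $\mathrm{STAB}(H)$ for admissible $H$ is therefore NP-hard under Turing reductions.
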